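# Bracketing Factorizations for Interactive Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every workload of $k$ statistical queries, we determine how many users an interactive locally private protocol needs to answer all of them. The answer is tight up to a factor $O(\log k)$ and an arbitrarily small constant relative change in accuracy. It is given by a "bracketing norm": the factorization norm needed to enclose the query matrix between two matrices that are close on average under a worst-case product distribution. The lower bound holds for fully interactive protocols. The upper bound is attained by a polynomial-time protocol in which each user sends one bit. The same quantity characterizes agnostic learning, proper or improper. As an application, the worst-case cost of halfspaces in fixed dimension $d\ge2$, at privacy $\varepsilon$ and accuracy $\alpha$, is $\varepsilon^{-2}\alpha^{-(d+1)}$ users up to a logarithm of the domain size. Already in the plane, non-interactive protocols can need exponentially more.

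## 1 Introduction

### 1.1 Background

In the local model of differential privacy, each user randomizes her own record before anyone else sees it [20]. We study two basic tasks in this model. In *query release*, an analyst wants the population means of $k$ given functions, each within $\alpha$. Histograms, distribution functions and tables of marginals are examples. In *agnostic learning*, she wants a classifier whose error is within $\alpha$ of the best in a given class. Neither task assumes anything about the population.

Both tasks are well understood when all users speak at once. Edmonds, Nikolov and Ullman [15] showed that the cost of non-interactive query release is governed by the approximate $\gamma_2$ norm of the query matrix, and that a factorization mechanism is nearly optimal for every workload. Edmonds, Nikolov and Pitassi [14] completed the corresponding picture for agnostic learning.

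Much less is known when later questions may depend on earlier answers. If each user speaks once, protocols are equivalent to statistical query algorithms [20], but this equivalence loses polynomial factors. If users may speak repeatedly, even the polynomial equivalence fails for some tasks [19]. To our knowledge, the following question has remained open:

*Which property of a workload determines the number of users needed by interactive locally private protocols, and can one efficient protocol come close to that number for every workload?*

### 1.2 Contributions

We answer both parts for pure $\varepsilon$-local privacy with $\varepsilon\le1$.

**A characterization of interactive query release.** We define the bracketing norm $\Gamma(W,\alpha)$ of a query matrix $W$. Every protocol with error $\alpha$, however interactive, needs $\Omega(\Gamma^2/\varepsilon^2\alpha^2)$ users. Conversely, $O((1+\Gamma^2/\varepsilon^2\alpha^2)\log 2k)$ users suffice for error $1.01\alpha$. The definition takes a worst case over product distributions on queries and records. Allowing all joint distributions instead recovers the non-interactive characterization.

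**An efficient instance-optimal protocol.** Our protocol solves one semidefinite program and collects one bit per user. It needs no knowledge of $\Gamma$. Its overhead over the best fully interactive protocol is $O(\log 2k)$, independently of the domain size and of $1/\alpha$. A variant uses logarithmically many rounds.

**A characterization of agnostic learning.** The bracketing norm of a class $H$ determines its sample complexity up to $O(\log|H|)$ and a constant factor in accuracy. Within these factors, neither improper outputs nor repeated access to users help.

**Applications to halfspaces and marginals.** We find the exact exponent $d+1$ of $1/\alpha$ for halfspaces in $\mathbb R^d$. For halfplanes on $N$ points at constant accuracy, interaction can reduce the cost from $N^{\Omega(1)}$ to $O(\log N)$. We also give a short bracketing argument for marginals.

### 1.3 Related literature

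The closest works are [14, 15], which treat non-interactive protocols. Błasiok, Bun, Nikolov and Steinke [3] give instance-optimal local protocols for mean squared error in certain accuracy regimes. Our criterion is the largest error, at every accuracy. In the statistical query model, Feldman [16] characterizes general problems by a statistical dimension, and Gupta, Hardt, Roth and Ullman [17] relate query release to agnostic learning. Both results determine the number of users only up to a polynomial. Chen and Rakhlin [6] analyze sequentially interactive privacy through decision-estimation coefficients. Their general bounds involve optimization over private channels and a term such as the log-cardinality of the decision space, which is $\log|H|$ for proper learning but can be of order $k$ for query release. Lower bounds against full interaction for particular estimation problems appear in [12]. Interaction is known to help exponentially in realizable learning and convex optimization [7, 8, 20]. For improper agnostic learning, a superpolynomial advantage follows from the disjunction learner of Diakonikolas, Kane and Ren [9].

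Several ingredients of our proofs are established. Reweighting poorly answered queries is the boosting method of Dwork, Rothblum and Vadhan [13]. Solving a new saddle-point problem for the estimator at every step of exponential weights is the method of Lattimore and György [22] and of Xu and Zeevi [29], who express it through a least favorable belief. Converting two-point tests into affine estimators goes back to Donoho and Liu [10], with a locally private scalar version in [26]. Our one-bit randomizer is a public-coin form of the hemisphere mechanism [11]. Sandwiching approximations are standard in pseudorandomness [2].

## 2 Preliminaries and definition of the bracketing norm

### 2.1 Problem formulation

Let $\mathcal X$ be a finite domain, and view distributions $P\in\Delta(\mathcal X)$ as column vectors. A *workload* is a matrix $W\in[-1,1]^{k\times\mathcal X}$ with rows $w_1,\dots,w_k$. Each of $n\ge1$ users holds an independent sample from an unknown $P$. Throughout, $\varepsilon\in(0,1]$ and $\|\cdot\|$ is the Euclidean norm.

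A protocol has public coins, which include those of the analyst. At each step, these coins and the past messages determine either the next speaker or the final output. The speaker sends a finite string that may depend on her record, her private coins and all public information. The protocol halts almost surely on every dataset.

The *transcript* consists of the public coins and the messages. The protocol is *$\varepsilon$-private* if changing one record changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$. A general protocol is called *fully interactive*. It is *sequentially interactive* if each user speaks at most once, and *non-interactive* if each user speaks once and ignores the other messages.

Let $n^{\rm full}(W,\alpha)$ be the least $n\ge 1$ for which some $\varepsilon$-private protocol outputs $\hat a$ with
$$\Pr\big(\|\hat a-WP\|_\infty\le\alpha\big)\ge 2/3\qquad\text{for every }P.$$
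Define $n^{\rm non}(W,\alpha)$ in the same way for non-interactive protocols. We identify a class $H\subseteq\{0,1\}^{\mathcal X}$ with the workload whose rows are its members.

**Example 2.1 (Halfspaces).** Here $\mathcal X\subset\mathbb R^d$, and the rows are the distinct restrictions to $\mathcal X$ of indicators of halfspaces. We have $\log k=O(d\log|\mathcal X|)$ when $|\mathcal X|\ge2$.

**Example 2.2 (Marginals).** Here $\mathcal X=\{0,1\}^d$, and the rows are all conjunctions of literals.

### 2.2 The bracketing norm

A *bracket of norm $s$* for $W$ is a pair of matrices with $L\le W\le U$ entrywise, of the form
$$U_{jx}=b_j^++\langle u_j^+,v_x\rangle,\qquad L_{jx}=b_j^-+\langle u_j^-,v_x\rangle,\qquad \|v_x\|\le1,\quad\|u_j^\pm\|\le s. \tag{1}$$
We call $U-L$ its *width* and write $V$ for the matrix with columns $v_x$. To *tighten* a bracket is to reset its offsets to
$$b_j^+=\max_x\big(W_{jx}-\langle u_j^+,v_x\rangle\big),\qquad b_j^-=\min_x\big(W_{jx}-\langle u_j^-,v_x\rangle\big).$$
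Tightening never increases the width, so we may always assume $|b_j^\pm|\le1+s$. All constraints are linear in the offsets and the Gram matrix of the vectors. Such brackets therefore form a compact convex set.

**Definition 2.3 (Bracketing norm).** For $\alpha>0$, let
$$\Gamma(W,\alpha)=\sup_{q\in\Delta([k]),\ \mu\in\Delta(\mathcal X)}\min\Big\{s:\ \text{some bracket of norm $s$ has }\ q^\top(U-L)\mu\le2\alpha\Big\}.$$

The choice $L=U=W$ shows that $\Gamma\le\sqrt{|\mathcal X|}$. Brackets are useful because a private estimate of the single vector $VP$ gives estimates of both $LP$ and $UP$. The analyst thus obtains an interval for each query and can see which intervals are still too long.

Let $\rho=\max_{j,x,x'}(W_{jx}-W_{jx'})$ be the largest oscillation of a row.

**Lemma 2.4 (One bracket for all records).** *For every $q$, some bracket of norm $\Gamma=\Gamma(W,\alpha)$ satisfies*
$$\sum_j q(j)(U_{jx}-L_{jx})\le2\alpha\qquad\text{for every }x\in\mathcal X. \tag{2}$$
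*Moreover, $\rho\le2\alpha+2\Gamma$.*

The first claim is the minimax theorem for the bilinear game between the bracket and $\mu$. For the second, concentrate $q$ on row $j$. Then $W_{jx}-W_{jx'}\le U_{jx}-U_{jx'}+2\alpha\le 2\Gamma+2\alpha$.

### 2.3 Comparison with the approximate $\gamma_2$ norm

Recall that $\gamma_2(A)$ is the least $s$ such that $A_{jx}=\langle u_j,v_x\rangle$ with $\|u_j\|\le s$ and $\|v_x\|\le1$. The approximate norm $\gamma_2(W,\alpha)$ is the minimum of $\gamma_2(A)$ over matrices $A$ entrywise within $\alpha$ of $W$.

Let $\Gamma_0(W,\alpha)$ be the least norm of a bracket of width at most $2\alpha$ everywhere. By the minimax theorem, this is Definition 2.3 with $q\otimes\mu$ replaced by an arbitrary distribution on $[k]\times\mathcal X$. We have
$$\Gamma(W,\alpha)\le\Gamma_0(W,\alpha)\le\gamma_2(W,\alpha)\le2\Gamma_0(W,\alpha)+1. \tag{3}$$
The middle inequality uses the bracket $A\pm\alpha$. The last uses $A=(U+L)/2$ and the bound on the offsets.

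## 3 Protocols

### 3.1 A lower bound for every protocol

**Theorem 3.1 (Lower bound).** *For every $W$ and $\alpha>0$,*
$$n^{\rm full}(W,\alpha)\ge\frac{\Gamma(W,\alpha)^2}{72\,\varepsilon^2\alpha^2},\qquad n^{\rm non}(W,\alpha)\ge\frac{\Gamma_0(W,\alpha)^2}{200\,\varepsilon^2\alpha^2}.$$

The second inequality is a version of the lower bound in [15]. We include it because the same proof gives it and Section 6 uses it.

### 3.2 Adaptive Bracketing

If $\rho\le2\alpha$, the midpoint of each row's range is an accurate answer and no data are needed. Otherwise we run the following protocol.

> **Algorithm 1: Adaptive Bracketing**
>
> Input $W,\alpha,\varepsilon$, a slack $\xi\in(0,1]$ and a failure probability $\beta\in(0,1/3]$.
>
> Set $\zeta=\xi\alpha/3$ and $\kappa=(e^\varepsilon-1)/(e^\varepsilon+1)$. Let $q_1$ be uniform on $[k]$.
>
> For $t=1,2,\dots$:
>
> 1. Find a bracket satisfying (2) for $q_t$ whose norm $s_t$ is within $\varepsilon\alpha$ of the smallest possible. Tighten it, and add a coordinate so that every $v_x$ is a unit vector. Set $\sigma_t=\rho+4s_t/\kappa$ and $\eta_t=\zeta/\sigma_t^2$.
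> 2. Publish a standard Gaussian vector $g_t$. User $t$, holding $x_t$, sends $y_t=\operatorname{sign}\langle g_t,v_{x_t}\rangle$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and the opposite sign otherwise.
> 3. Set $z_t=\sqrt{\pi/2}\,y_tg_t/\kappa$. For each $j$, set $\hat U_{tj}=b_j^++\langle u_j^+,z_t\rangle$ and $\hat L_{tj}=b_j^-+\langle u_j^-,z_t\rangle$.
> 4. Update $q_{t+1}(j)\propto q_t(j)\exp\big(\eta_t(\hat U_{tj}-\hat L_{tj})\big)$.
> 5. If $S=\sum_{i\le t}\eta_i$ is at least $\zeta^{-1}\log(4k/\beta)$, stop and output $\hat a_j=\frac1{2S}\sum_{i\le t}\eta_i(\hat U_{ij}+\hat L_{ij})$.

**Theorem 3.2 (Guarantee of Adaptive Bracketing).** *Algorithm 1 is $\varepsilon$-private and sequentially interactive. It always stops after at most*
$$\left\lceil\frac{1089}{\xi^2}\Big(1+\frac{\Gamma(W,\alpha)}{\varepsilon\alpha}\Big)^2\log\frac{4k}\beta\right\rceil$$
*users. For every $P$, its output satisfies $\|\hat a-WP\|_\infty\le(1+\xi)\alpha$ with probability at least $1-\beta$. The time per user is polynomial in $k$, $|\mathcal X|$ and $\log(2+1/\varepsilon\alpha)$.*

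We count real arithmetic and Gaussian sampling at unit cost. Combining the two theorems gives our main conclusion.

**Corollary 3.3 (Instance optimality).** *On every workload, Algorithm 1 attains error $(1+\xi)\alpha$ with probability $1-\beta$ using*
$$O\big(\xi^{-2}\,n^{\rm full}(W,\alpha)\log(k/\beta)\big)$$
*users.*

The logarithmic gap between Theorems 3.1 and 3.2 cannot be removed from either side. A workload consisting of $k$ copies of one query costs no more than that query. In contrast, the $k\times k$ identity has $\Gamma\le1$ and needs $\Omega(\log k/\varepsilon^2\alpha^2)$ users when $k\ge4$ and $\alpha\le1/3$ (Appendix A.5).

### 3.3 Using few rounds

A *round* is a batch of users who answer simultaneously. One more logarithmic factor in the number of users removes most of the interaction.

**Theorem 3.4 (Logarithmically many rounds).** *Error $3\alpha$ can be attained with probability $1-\beta$ by an $\varepsilon$-private protocol with at most $\lfloor\log_2k\rfloor+1$ rounds. Each round uses $O(n^{\rm full}(W,\alpha)\log(k/\beta))$ new users, who send one bit each.*

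## 4 Application to agnostic learning

Users now hold samples from a distribution $D$ on $\mathcal X\times\{0,1\}$. Write $\operatorname{err}_D(g)=\Pr_D(g(x)\ne y)$. A protocol *learns $H$ to accuracy $\alpha$* if, for every $D$, with probability at least $2/3$ it outputs $g:\mathcal X\to\{0,1\}$ with
$$\operatorname{err}_D(g)\le\min_{h\in H}\operatorname{err}_D(h)+\alpha.$$
It is *proper* if its output always lies in $H$.

**Theorem 4.1 (Sample complexity of agnostic learning).** *There are absolute constants $c,C>0$ such that the following hold whenever $|H|\ge2$ and $0<\alpha<1/2$.*

*(a) Every $\varepsilon$-private fully interactive protocol that learns $H$ to accuracy $\alpha$ has*
$$n\ge c\,\frac{(1+\Gamma(H,2\alpha))^2}{\varepsilon^2\alpha^2}.$$
*For non-interactive protocols, $\Gamma$ may be replaced by $\Gamma_0$.*

*(b) A proper, sequentially interactive, $\varepsilon$-private protocol attains accuracy $\alpha$ with probability $1-\beta$ using*
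$$n\le C\,\frac{(1+\Gamma(H,\alpha/3))^2}{\varepsilon^2\alpha^2}\log\frac{|H|}\beta$$
*users. It takes one bit and polynomial time per user.*

Joseph, Mao and Roth [19] ask how powerful locally private learning is once users may speak repeatedly. Theorem 4.1 answers this for agnostic learning of finite classes. Any such learner can be replaced by a proper one-bit sequential learner, with accuracy $6\alpha$ and $O(\log|H|)$ times as many users.

## 5 Main ideas behind the characterization

The upper bound shows that intervals which are short on average become short for every query. The lower bound extracts a bracket from an arbitrary protocol. We give both arguments here and prove their three lemmas in Appendix A.

### 5.1 Bounding error by estimated width

**Lemma 5.1 (One-bit estimator).** *Conditionally on the first $t-1$ steps, $\mathbb Ez_t=VP$, and for every vector $u$,*
$$\mathbb E\exp\langle u,z_t-VP\rangle\le\exp(\pi\|u\|^2/\kappa^2).$$

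**Proof of Theorem 3.2.** Each user applies randomized response once, which gives privacy. The running time is checked in Appendix A.4.

Lemma 2.4 gives $s_t\le\Gamma+\varepsilon\alpha$ and $\rho\le2\alpha+2\Gamma$. Since $4/\kappa\le9/\varepsilon$, we have $\sigma_t\le11(\alpha+\Gamma/\varepsilon)$. This bounds $\eta_t$ from below and gives the stated bound on the stopping time $T$.

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps. Let $\hat G_{tj}=\hat U_{tj}-\hat L_{tj}$ and $G_{tj}=\mathbb E_{t-1}\hat G_{tj}$. Tightness gives $0\le G_{tj}\le\rho+4s_t\le\sigma_t$, and (2) gives $\sum_jq_t(j)G_{tj}\le2\alpha$. Apply Lemma 5.1 with $\|u_j^+-u_j^-\|\le2s_t$, and then Hoeffding's lemma to the average over $j$:
$$\mathbb E_{t-1}\sum_jq_t(j)e^{\eta_t\hat G_{tj}}\le\exp\Big(2\alpha\eta_t+\big(\tfrac\pi4+\tfrac18\big)\eta_t^2\sigma_t^2\Big)\le e^{\eta_t(2\alpha+\zeta)}.$$
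By the update rule for $q_t$, the process
$$\frac1k\sum_j\exp\Big(\sum_{i\le t}\eta_i(\hat G_{ij}-2\alpha-\zeta)\Big)$$
is therefore a supermartingale starting at one. By optional stopping and Markov's inequality, it is at most $2/\beta$ at time $T$ with probability at least $1-\beta/2$.

Let $\bar U_j$ and $\bar L_j$ be the averages of $\hat U_{tj}$ and $\hat L_{tj}$ with weights $\eta_t/S$. Since $\zeta S\ge\log(4k/\beta)$, the preceding event implies
$$\bar U_j-\bar L_j\le2\alpha+2\zeta\qquad\text{for all }j. \tag{4}$$

Next, $U\ge W$ and Lemma 5.1 imply that
$$\exp\Big(\sum_{i\le t}\eta_i\big(\langle w_j,P\rangle-\hat U_{ij}-\zeta\big)\Big)$$
is a supermartingale for each $j$. The same holds with $\hat L_{ij}-\langle w_j,P\rangle$ in place of $\langle w_j,P\rangle-\hat U_{ij}$. With probability at least $1-\beta/2$, all $2k$ processes are at most $4k/\beta$ at time $T$. In that case
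$$\bar L_j-2\zeta\le\langle w_j,P\rangle\le\bar U_j+2\zeta\qquad\text{for all }j. \tag{5}$$
By (4) and (5), the midpoint $\hat a_j$ has error at most $\alpha+3\zeta=(1+\xi)\alpha$. $\square$

### 5.2 Duality: from protocols to brackets

Let $\mathbb T_P$ be the law of the transcript when the records are drawn from $P$. Seen from a fixed reference distribution, a protocol reveals no more than a Euclidean feature map does.

**Lemma 5.2 (Linearization of a protocol).** *Fix an $\varepsilon$-private fully interactive protocol with $n$ users. For every $\mu$ there is a matrix $V$ with columns of norm at most one such that*
$$\mathrm{KL}(\mathbb T_\mu\,\|\,\mathbb T_P)\le4n\varepsilon^2\|V(P-\mu)\|^2\qquad\text{for all }P.$$
*If the protocol is non-interactive, a single such $V$ satisfies*
$$\mathrm{KL}(\mathbb T_P\,\|\,\mathbb T_{P'})\le4en\varepsilon^2\|V(P-P')\|^2\qquad\text{for all }P,P'.$$

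The only difference between the two cases is whether $V$ may depend on $\mu$. The next lemma turns this into the difference between $\Gamma$ and $\Gamma_0$.

**Lemma 5.3 (From tests to brackets).** *Fix $w\in\mathbb R^{\mathcal X}$, a matrix $V$ with columns $v_x$, a distribution $\mu$, and $a,r>0$.*

*(i) Suppose that $\|V(P-\mu)\|+\|V(P'-\mu)\|\ge r$ whenever $\langle w,P-P'\rangle>a$. Then there are functions $L\le w\le U$ of the form $b^\pm+\langle u^\pm,v_x\rangle$ with $\|u^\pm\|\le a/r$ and $\langle U-L,\mu\rangle\le a$.*

*(ii) Suppose that $\|V(P-P')\|\ge r$ whenever $\langle w,P-P'\rangle>a$. Then such functions exist with $U-L\le a$ everywhere.*

**Proof of Theorem 3.1.** Take a protocol with error $\alpha$. If $\langle w_j,P-P'\rangle>2\alpha$, the event $|\hat a_j-\langle w_j,P\rangle|\le\alpha$ has probability at least $2/3$ under $P$ and at most $1/3$ under $P'$. Fix $\mu$ and take $V$ from Lemma 5.2. The triangle inequality and Pinsker's inequality give
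$$\tfrac13\le\mathrm{TV}(\mathbb T_P,\mathbb T_{P'})\le\varepsilon\sqrt{2n}\,\big(\|V(P-\mu)\|+\|V(P'-\mu)\|\big).$$
Apply Lemma 5.3(i) to every row, with $a=2\alpha$ and $r=1/(3\varepsilon\sqrt{2n})$. All rows use the same $V$. We obtain a bracket of norm $6\sqrt{2n}\,\varepsilon\alpha$ in which every row has mean width at most $2\alpha$ under $\mu$. Since $\mu$ was arbitrary, $\Gamma^2\le72n\varepsilon^2\alpha^2$.

For a non-interactive protocol, the second parts of the two lemmas give $\Gamma_0^2\le72e\,n\varepsilon^2\alpha^2$, and $72e<200$. $\square$

## 6 Applications to halfspaces and marginals

By the preceding results, bounds for a specific workload reduce to constructing brackets or ruling them out. The proofs for this section are in Appendix B.

### 6.1 Application to halfspaces

**Theorem 6.1 (Bracketing norm of halfspaces).** *Fix $d\ge2$. There are constants $C_d,c_d,\alpha_d>0$ such that the class $H$ of halfspaces on any finite $\mathcal X\subset\mathbb R^d$ satisfies*
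$$\Gamma(H,\alpha)\le C_d\,\alpha^{-(d-1)/2}\qquad\text{for }0<\alpha\le1/2.$$
*If $\alpha\le\alpha_d$ and $\mathcal X=[N]^d$ with $N\ge1/\alpha$, then $\Gamma(H,\alpha)\ge c_d\,\alpha^{-(d-1)/2}$. For $d=1$, the upper bound is $O(\log(1/\alpha))$.*

Thus $O_d(\varepsilon^{-2}\alpha^{-(d+1)}\log|\mathcal X|)$ users suffice to release all halfspace queries, or to learn halfspaces properly and agnostically. On the grid, both tasks need $\Omega_d(\varepsilon^{-2}\alpha^{-(d+1)})$ users even with full interaction.

For $d=1$, an entire distribution function can be released with $O(\varepsilon^{-2}\alpha^{-2}\log^2(1/\alpha)\log|\mathcal X|)$ users. This exceeds the bound of [1] for a single quantile only by the factor $\log^2(1/\alpha)$.

**Corollary 6.2 (Exponential advantage of interaction).** *Let $\alpha=1/8$. For infinitely many $N$, there is a set of at most $N$ points in the plane on which releasing or learning halfplanes takes $O(\varepsilon^{-2}\log N)$ users with sequential interaction, and at least $\varepsilon^{-2}N^{\Omega(1)}$ users without interaction.*

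### 6.2 Application to marginals

**Theorem 6.3 (Bracketing norm of marginals).** *For $d\ge2$ and $0<\alpha\le1/2$, the class $H$ of conjunctions on $\{0,1\}^d$ satisfies*
$$\Gamma(H,\alpha)\le\exp\big(O(d^{1/3}\log d\,\log(1/\alpha))\big).$$

At accuracy $1/8$, all marginals can therefore be released with $\varepsilon^{-2}\exp(\tilde O(d^{1/3}))$ users. Without interaction the cost is $\varepsilon^{-2}\exp(\Omega(\sqrt d))$, by Theorem 3.1, (3) and Lemma C.3.

We include this result as an illustration. The exponent $1/3$ and the split into light and heavy records are due to [9], and a release bound of this form can also be assembled from [9], [17] and [20].

## 7 Conclusion and future directions

The cost of interactive local privacy, for both query release and agnostic learning, is governed by factorization brackets under product distributions. One efficient one-bit protocol comes within a logarithmic factor of every fully interactive protocol.

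Several questions remain. First, $\Gamma$ is a supremum of semidefinite programs, and we do not know whether this supremum can be approximated efficiently. Algorithm 1 never computes it. Second, our running time is polynomial in the size of the query matrix, which is exponential in $d$ for marginals. Third, we do not know whether the exponent in Theorem 6.3 is optimal. Finally, our lower bound does not cover approximate privacy or large $\varepsilon$.

## Appendix A. Proofs for query release

### A.1 Proof of Lemma 5.1

For a unit vector $v$, rotational invariance gives $\mathbb E[\operatorname{sign}\langle g,v\rangle\,g]=\sqrt{2/\pi}\,v$. Randomized response multiplies this mean by $\kappa$. Hence $\mathbb Ez_t=VP$.

Let $Y=\langle u,z_t\rangle$, and let $Y'$ be an independent copy. By Jensen's inequality, the symmetry of $Y-Y'$ and the convexity of $\cosh$,
$$\mathbb Ee^{Y-\mathbb EY}\le\mathbb E\cosh(Y-Y')\le\mathbb E\cosh(2Y).$$
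Since $|y_t|=1$, the variable $|Y|$ is the absolute value of a centered Gaussian with variance $\pi\|u\|^2/(2\kappa^2)$. The last expectation therefore equals $\exp(\pi\|u\|^2/\kappa^2)$. $\square$

### A.2 Proof of Lemma 5.2

Condition on the public coins. There are finitely many datasets and countably many message sequences, so privacy holds for almost every value of these coins. Because the private coins are independent, a complete message sequence $\tau$ has probability
$$\Pr(\tau\mid x_1,\dots,x_n)=\prod_{i=1}^nf_{i,\tau}(x_i).$$
Here $f_{i,\tau}(x)$ is the probability that user $i$, holding $x$, responds as in $\tau$ whenever she is asked. This is the usual rectangle property of communication protocols.

Discard sequences that have probability zero on every dataset. For the others, privacy implies $0<f_{i,\tau}(x)\le e^\varepsilon f_{i,\tau}(x')$ for all $x,x'$. Define
$$\phi_{i,\tau}=\frac{f_{i,\tau}}{\langle f_{i,\tau},\mu\rangle}-1,\qquad Z_i=\langle\phi_{i,\tau},P-\mu\rangle=\frac{\langle f_{i,\tau},P\rangle}{\langle f_{i,\tau},\mu\rangle}-1.$$
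Then $|\phi_{i,\tau}|\le e^\varepsilon-1\le2\varepsilon$ and $Z_i\ge e^{-1}-1$. The likelihood ratio of $\mathbb T_P$ to $\mathbb T_\mu$ is $\prod_i(1+Z_i)$.

Each factor $1+Z_i$ is itself a likelihood ratio. It corresponds to the experiment in which user $i$ draws from $P$ and everyone else draws from $\mu$. Hence $\mathbb E_{\mathbb T_\mu}Z_i=0$.

The function $(z-\log(1+z))/z^2=\int_0^1 t/(1+tz)\,dt$ is decreasing, and it is below one at $z=e^{-1}-1$. Averaging also over the public coins, we get
$$\mathrm{KL}(\mathbb T_\mu\,\|\,\mathbb T_P)=\sum_i\mathbb E_{\mathbb T_\mu}\big[Z_i-\log(1+Z_i)\big]\le\sum_i\mathbb E_{\mathbb T_\mu}Z_i^2.$$
Choose $V$ such that
$$V^\top V=\frac1{4n\varepsilon^2}\sum_i\mathbb E_{\mathbb T_\mu}\big[\phi_{i,\tau}\phi_{i,\tau}^\top\big].$$
This matrix does not depend on $P$, and its diagonal entries are at most one. The first claim follows.

For a non-interactive protocol, build $V$ from any fixed $\mu$. Given the public coins, the messages are independent. Let $p_i,p_i',p_i^\mu$ be the laws of message $i$ under $P,P',\mu$. Privacy gives $p_i'\ge e^{-1}p_i^\mu$, so
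$$\mathrm{KL}(p_i\,\|\,p_i')\le\sum_y\frac{(p_i(y)-p_i'(y))^2}{p_i'(y)}\le e\,\mathbb E_{p_i^\mu}\langle\phi_{i,\tau},P-P'\rangle^2.$$
Sum over $i$ and average over the public coins. $\square$

### A.3 Proof of Lemma 5.3

Put $s=a/r$.

For (i), suppose that $A=\langle w,P-P'\rangle>a$. For every $t\in(a/A,1]$, the hypothesis applies to the distributions $\mu+t(P-\mu)$ and $\mu+t(P'-\mu)$. Letting $t\downarrow a/A$ gives $A\le s(\|V(P-\mu)\|+\|V(P'-\mu)\|)$. Thus every pair $P,P'$ satisfies
$$\langle w,P-P'\rangle\le a+s\|V(P-\mu)\|+s\|V(P'-\mu)\|.$$
Equivalently, $c^+-c^-\le a$, where
$$c^+=\max_P\big\{\langle w,P\rangle-s\|V(P-\mu)\|\big\},\qquad c^-=\min_P\big\{\langle w,P\rangle+s\|V(P-\mu)\|\big\}.$$
Write $s\|z\|=\max_{\|u\|\le s}\langle u,z\rangle$ and apply the minimax theorem to each expression. This gives vectors $u^\pm$ of norm at most $s$ with
$$c^-+\langle u^-,v_x-V\mu\rangle\le w(x)\le c^++\langle u^+,v_x-V\mu\rangle\qquad\text{for all }x.$$
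The two sides have means $c^-$ and $c^+$ under $\mu$, which proves (i).

For (ii), the same scaling gives $\langle w,P-P'\rangle\le a+s\|V(P-P')\|$ for all pairs. Apply the minimax theorem between $(P,P')$ and $u$. It yields a vector of norm at most $s$ for which $w(x)-\langle u,v_x\rangle$ has oscillation at most $a$. Take $u^\pm=u$ with tight offsets. $\square$

### A.4 Running time and proof of Theorem 3.4

Step 1 of Algorithm 1 is a semidefinite program with objective $s^2$. Its variables are $s^2$, the offsets and a Gram matrix of order $2k+|\mathcal X|$.

To obtain a strictly feasible point, take $v_x=e_x/2$, $u_j^\pm=2w_j$, $b_j^\pm=\pm\alpha/2$ and $s^2=4|\mathcal X|+1$, and add half the identity to the Gram matrix. All variables may be restricted to size $O(|\mathcal X|)$ without changing the optimum. Interior-point methods [28] then find, in the stated time, a feasible point whose objective is within $(\varepsilon\alpha)^2$ of optimal. Its norm is within $\varepsilon\alpha$ of optimal.

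**Proof of Theorem 3.4.** Maintain a set $J$ of unanswered queries. In each round, compute a bracket satisfying (2) for the uniform distribution on $J$, with norm $s\le\Gamma+\varepsilon\alpha$. Let $m$ new users perform steps 2 and 3 of Algorithm 1 with independent Gaussian vectors, and average their estimates. Answer each query whose estimated width is at most $5\alpha$ by its estimated midpoint, and remove it from $J$.

By Lemma 5.1, an averaged endpoint differs from its mean by more than $\alpha/2$ with probability at most $2\exp(-m\kappa^2\alpha^2/(16\pi s^2))$. So some
$$m=O\big((1+s^2/\varepsilon^2\alpha^2)\log(k/\beta)\big)$$
makes all endpoints in all $\lfloor\log_2k\rfloor+1$ rounds accurate to $\alpha/2$, with probability $1-\beta$. Theorem 3.1 bounds this $m$ as claimed.

On that event, every answer has error at most $5\alpha/2+\alpha/2=3\alpha$. By Markov's inequality, at least half of $J$ has true width at most $4\alpha$, and these queries are removed. Hence $J$ is empty after the last round. $\square$

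### A.5 The logarithmic factor for the identity workload

Fix any $\mu$ and put $P_j=(1-3\alpha)\mu+3\alpha\delta_j$. An answer with error at most $\alpha$ identifies $j$. Lemma 5.2, with reference $P_j$, gives
$$\mathrm{KL}(\mathbb T_{P_j}\,\|\,\mathbb T_{P_l})\le4n\varepsilon^2\|P_j-P_l\|_1^2\le144n\varepsilon^2\alpha^2.$$
Fano's inequality now yields $144n\varepsilon^2\alpha^2\ge\frac23\log k-\log2$. $\square$

## Appendix B. Proofs for learning and the applications

### B.1 Proof of Theorem 4.1

**Part (a).** Put $s=12\sqrt{2n}\,\varepsilon\alpha$. We first show that $s\ge1$. Choose a point at which two members of $H$ differ. Consider the two distributions supported there whose labels have means $1/2\pm\alpha$. No output is accurate for both, and their $\ell_1$ distance is $4\alpha$. Lemma 5.2 and Pinsker's inequality give $1/3\le4\alpha\varepsilon\sqrt{2n}$, as required.

Next we pass to differences of hypotheses, as in [14]. Fix $h_0\in H$. For $P,P'\in\Delta(\mathcal X)$, let
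$$D=\tfrac12P\otimes\delta_1+\tfrac12P'\otimes\delta_0,$$
and obtain $D'$ by flipping the labels. Every classifier satisfies
$$\operatorname{err}_D(g)=\tfrac12-\tfrac12\langle g,P-P'\rangle=1-\operatorname{err}_{D'}(g).$$
If one classifier is accurate for both distributions, then for every $h\in H$,
$$1\le\operatorname{err}_D(h)+\operatorname{err}_{D'}(h_0)+2\alpha=1-\tfrac12\langle h-h_0,P-P'\rangle+2\alpha.$$
Hence $\langle h-h_0,P-P'\rangle>4\alpha$ implies $\mathrm{TV}(\mathbb T_D,\mathbb T_{D'})\ge1/3$.

Given $\mu$, apply Lemma 5.2 at the reference distribution with marginal $\mu$ and independent uniform labels. It provides vectors $v_{x,0}$ and $v_{x,1}$. Let $\tilde V$ have columns $(v_{x,0},v_{x,1})/\sqrt2$, which have norm at most one. Pinsker's inequality, the triangle inequality and $(a+b)/2\le\sqrt{(a^2+b^2)/2}$ give
$$\mathrm{TV}(\mathbb T_D,\mathbb T_{D'})\le\varepsilon\sqrt{2n}\,\big(\|\tilde V(P-\mu)\|+\|\tilde V(P'-\mu)\|\big).$$
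Lemma 5.3(i) now brackets all rows $h-h_0$, with norm $s$ and mean width at most $4\alpha$ under $\mu$.

To add $h_0$ back, use columns $(\tilde v_x,h_0(x))/\sqrt2$ and row vectors $\sqrt2(u_h^\pm,1)$. The new norm is at most $\sqrt{2s^2+2}\le2s$. Therefore $1+\Gamma(H,2\alpha)\le3s$.

For a non-interactive protocol, $V(D-D')=\tilde V(P-P')$, where $\tilde V$ now has columns $(v_{x,1}-v_{x,0})/2$. The second parts of Lemmas 5.2 and 5.3 give $1+\Gamma_0(H,2\alpha)\le3\sqrt e\,s$ in the same way.

**Part (b).** Define $W'_{h,(x,y)}=(1-2y)h(x)$, so that $\operatorname{err}_D(h)=\mathbb E_Dy+(W'D)_h$. Given a tight bracket $[L,U]$ of norm $s$ for $H$, use $[L,U]$ when $y=0$ and $[-U,-L]$ when $y=1$. This brackets $W'$ with unchanged width.

It has a representation (1) with zero offsets and columns $2^{-1/2}(v_x,1)\otimes e_y$. Its row vectors have squared norm at most $4(s^2+(1+s)^2)$. Hence $\Gamma(W',a)\le3(1+\Gamma(H,a))$ for every $a>0$.

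Run Algorithm 1 on $W'$ with accuracy $\alpha/3$ and $\xi=1/2$. With probability $1-\beta$, all answers have error at most $\alpha/2$. Output the hypothesis with the smallest answer. $\square$

### B.2 Proof of Theorem 6.1

We first show that it suffices to bracket half of the rows.

**Lemma B.1 (Half of the rows suffice).** *Suppose that for every $q$ and $\mu$ there is a bracket of norm $s$ in which rows of $q$-mass at least $1/2$ have mean width at most $2\alpha$ under $\mu$. Then $\Gamma(W,\alpha)\le\sqrt2\,s$.*

*Proof.* Fix $\mu$. Call $J\subseteq[k]$ good if some bracket of norm $s$ has mean width at most $2\alpha$ on each row in $J$. Choose one such bracket for each good set. By the minimax theorem, there is a distribution $\lambda$ on good sets with $\lambda_j:=\lambda\{J:j\in J\}\ge1/2$ for every $j$.

For row $j$, average the chosen brackets conditionally on $j\in J$. The result brackets that row with mean width at most $2\alpha$. It is represented by
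$$v_x=\big(\sqrt{\lambda(J)}\,v_x^J\big)_J,\qquad u_j^\pm=\lambda_j^{-1}\big(\mathbf 1\{j\in J\}\sqrt{\lambda(J)}\,u_j^{J,\pm}\big)_J.$$
We have $\|v_x\|\le1$ and $\|u_j^\pm\|^2\le s^2/\lambda_j\le2s^2$. $\square$

**Upper bound.** We decompose each halfspace into canonical cells, as is done for central privacy in [24]. Fix $q$ and $\mu$, take $r$ from Lemma C.1, and let $I$ be minimal with $r^I\ge4/\alpha$.

Choose $A\ge\max(k,r^I)$. Represent row $j$ by $\lceil Aq(j)\rceil$ hyperplanes that avoid $\mathcal X$ and induce that row, perturbed into general position. There are between $A$ and $2A$ hyperplanes in total. Apply Lemma C.1 and assign each point of $\mathcal X$ to a nested chain of simplices containing it. This gives nested partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots,\mathcal P_I$ with $|\mathcal P_i|=O_d(r^{id})$.

Say that a row *splits* a cell if it is nonconstant there. All hyperplanes of a splitting row meet the interior of the corresponding simplex. So each cell of $\mathcal P_i$ is split by rows of $q$-mass at most $2r^{-i}$.

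Let $L_j$ be the indicator of the union of the cells in $\mathcal P_I$ contained in halfspace $j$. Let $U_j$ also include the cells it splits. The mean width under $q\otimes\mu$ is at most $2r^{-I}\le\alpha/2$. Thus rows of $q$-mass at least $3/4$ have mean width at most $2\alpha$.

Constant rows are represented by their offsets alone. For the other rows, express $L_j$ using maximal cells of the hierarchy contained in the halfspace. Then both $L_j$ and $U_j$ are sums of indicators of distinct cells whose parents are split. Let $N_{ij}$ count the cells of $\mathcal P_i$ whose parent is split by row $j$. We have
$$\mathbb E_{j\sim q}N_{ij}\le|\mathcal P_i|\cdot2r^{-(i-1)}=O_d(r^{i(d-1)}).$$

Put $Z=\sum_{i=1}^Ir^{i(d-1)/2}$ and $p_i=r^{i(d-1)/2}/Z$. Give $v_x$ the coordinate $\sqrt{p_i}$ at its cell in $\mathcal P_i$, for each $i\ge1$, and zero elsewhere. Then $\|v_x\|=1$ and $\|u_j^\pm\|^2\le\sum_iN_{ij}/p_i$. The last sum has $q$-mean $O_d(Z^2)$, so rows of $q$-mass at least $3/4$ have norm $O_d(Z)$.

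Give the remaining rows the constant bracket $[0,1]$. Rows of $q$-mass at least $1/2$ still have mean width at most $2\alpha$, so Lemma B.1 gives $\Gamma=O_d(Z)$. Finally, $Z=O_d(\alpha^{-(d-1)/2})$ for $d\ge2$, and $Z=I=O(\log(1/\alpha))$ for $d=1$.

**Lower bound.** We test a bracket against oscillating ridge functions, of the kind used in ridgelet analysis [4]. Constants below depend only on $d$.

Rescale the grid to $\{0,1/N,\dots,(N-1)/N\}^d$. Let $Q=[0,1)^d$, and let $\bar x$ be the grid point obtained by rounding $x\in Q$ down. Put $R=\sqrt d+1$. Draw $\theta$ uniformly from the unit sphere and $t$ uniformly from $[-R,R]$, and set $h_{\theta,t}(x)=\mathbf 1\{\langle\theta,x\rangle\ge t\}$. Let $q$ be the law of the induced row, and let $\mu$ be uniform.

Take a tight bracket of norm $s=\Gamma(H,\alpha)$ with mean width at most $2\alpha$. Write $U_{\theta,t}$ for its upper function in the row of $h_{\theta,t}$. Rounding changes $h_{\theta,t}(x)$ with probability at most $\sqrt d/(2RN)\le\alpha$. Therefore
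$$\mathbb E\int_Q|U_{\theta,t}(\bar x)-h_{\theta,t}(x)|\,dx\le3\alpha. \tag{6}$$

Choose a smooth $\varphi$ supported in $[-1,1]$ with $\varphi^{(d-1)}(0)<0$, scaled so that $\psi=\varphi^{(d)}$ satisfies $|\psi|\le1$. Then $\int_0^1\psi>0$. Its Fourier transform satisfies $|\hat\psi(\omega)|=O(\min(1,|\omega|^d))$, and hence $|\hat\psi(\omega)|^2\le C|\omega|^{d-1}$.

For $\delta\in(0,1]$, put $\psi_{\theta,t}(x)=\psi((\langle\theta,x\rangle-t)/\delta)$. Integrating first over $t$ gives
$$\mathbb E\int_Q\psi_{\theta,t}\,h_{\theta,t}=\frac\delta{2R}\int_0^1\psi=:c_1\delta. \tag{7}$$

For $f\in L_2(Q)$, extended by zero, Plancherel's theorem in the variable $t$ gives
$$\int_{\mathbb R}\Big(\int_Qf\psi_{\theta,t}\Big)^2dt=\int_{\mathbb R}|\hat f(\omega\theta)|^2\,\delta^2|\hat\psi(\delta\omega)|^2\,d\omega\le C\delta^{d+1}\int_{\mathbb R}|\hat f(\omega\theta)|^2|\omega|^{d-1}\,d\omega.$$
Averaging over $\theta$ and using polar coordinates, we obtain
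$$\mathbb E\Big(\int_Qf\psi_{\theta,t}\Big)^2\le C_1^2\,\delta^{d+1}\|f\|_{L_2}^2. \tag{8}$$

Apply (8) to $f=1$ and to each coordinate of $x\mapsto v_{\bar x}$. The offsets are at most $1+s$ in absolute value and the row vectors have norm at most $s$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\int_Q\psi_{\theta,t}(x)\,U_{\theta,t}(\bar x)\,dx\Big|\le(1+2s)\,C_1\delta^{(d+1)/2}.$$
Together with (6) and (7), this gives $c_1\delta\le3\alpha+(1+2s)C_1\delta^{(d+1)/2}$. Take $\delta=6\alpha/c_1$. For sufficiently small $\alpha$ we have $\delta\le1$ and $s\ge c_d\alpha^{-(d-1)/2}$. $\square$

### B.3 Proof of Corollary 6.2

The upper bounds follow from Theorems 3.2, 4.1 and 6.1.

For the lower bounds, take $M_{jx}=\operatorname{sign}\langle a_j,p_x\rangle$ from Lemma C.2. Perturb the vectors $p_x$, preserving all signs, so that no two are parallel and their third coordinates are nonzero. Divide each by its third coordinate. This can flip columns of $M$, which does not change its margin complexity. The rows of $W=(1+M)/2$ are now indicators of halfplanes on at most $N$ points.

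If $A$ is entrywise within $1/4$ of $W$, then $M_{jx}(4A_{jx}-2)\ge1$. Hence $4\gamma_2(A)+2\ge N^{\Omega(1)}$. Adding the other halfplanes cannot decrease the approximate norm, so (3) gives $\Gamma_0(H,1/8)\ge\Gamma_0(H,1/4)\ge N^{\Omega(1)}$. Apply Theorems 3.1 and 4.1(a). $\square$

### B.4 Proof of Theorem 6.3

Put $m=2d$ and identify a record $x$ with its set of false literals in $[m]$. Every conjunction has the form $h_S(x)=\mathbf 1\{x\cap S=\emptyset\}$. Fix $\mu$ and let $r=\lceil m^{2/3}\rceil$.

We assign a short fingerprint to $S$ by the method of Kleitman and Winston [21]. Start with $F=\emptyset$ and $C=[m]$. At each stage, define the sets of heavy and light records by
$$Y=\{x:x\cap F=\emptyset,\ |x\cap C|>r\},\qquad B=\{x:x\cap F=\emptyset,\ |x\cap C|\le r\}.$$
While $\mu(Y)>\alpha$, choose the element $i\in C$ that is most frequent under $\mu(\cdot\mid Y)$, breaking ties by index. Remove it from $C$, and add it to $F$ if $i\in S$.

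The process terminates and maintains $F\subseteq S\subseteq F\cup C$. The set $Y$ never grows. The chosen element has conditional frequency greater than $r/m$, so each addition to $F$ multiplies $\mu(Y)$ by at most $1-r/m$. Hence
$$|F|\le f:=\lceil(m/r)\log(1/\alpha)\rceil.$$
Running the process with the final $F$ in place of $S$ reproduces the same steps. So $F$ determines the final sets, which we denote by $Y_F$ and $B_F$.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
$$p(t)=\frac{T_\ell(1+(1-t)/r)}{T_\ell(1+1/r)}.$$
Then $p(0)=1$. Since $T_\ell(1+1/r)\ge\frac12(1+\sqrt{2/r})^\ell$, some $\ell=O(\sqrt r\log(1/\alpha))$ gives $|p|\le\alpha/2$ on $[1,r]$. Define
$$L_S(x)=\mathbf 1_{B_F}(x)\,p(|x\cap S|)-\alpha/2,\qquad U_S=L_S+\alpha+\mathbf 1_{Y_F}.$$
On $B_F$ we have $|x\cap S|\le r$, and outside $B_F\cup Y_F$ we have $h_S=0$. Thus $L_S\le h_S\le U_S$. The mean width is $\alpha+\mu(Y_F)\le2\alpha$.

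It remains to bound the norm. On $B_F$, Newton's forward difference formula gives
$$p(|x\cap S|)=\sum_{E\subseteq S,\ |E|\le\min(\ell,r)}\Delta^{|E|}p(0)\,\mathbf 1\{E\subseteq x\}.$$
Every coefficient is at most $2^\ell$ in absolute value, because $|p|\le1$ on $\{0,\dots,r\}$. Up to offsets, all the functions $L_S,U_S$ are therefore combinations of the Boolean features $\mathbf 1_{Y_F}$ and $\mathbf 1_{B_F}\mathbf 1\{E\subseteq x\}$. There are $K\le2(m+1)^{f+\ell}$ such features. Dividing the feature vector by $\sqrt K$ gives a bracket of norm at most $2^\ell K$. Since $f+\ell=O(d^{1/3}\log(1/\alpha))$, the theorem follows. $\square$

## Appendix C. Technical background

The following published results are used only for Section 6.

**Lemma C.1 (Hierarchical cuttings, [5]).** *For each $d$ there are constants $C$ and $r>1$ with the following property. Given $M$ hyperplanes in general position in $\mathbb R^d$ and an integer $I$ with $r^I\le M$, there are subdivisions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_I$ into closed, possibly unbounded simplices, each refining the previous one. They satisfy $|\Xi_i|\le Cr^{id}$, and the interior of each member of $\Xi_i$ meets at most $M/r^i$ of the hyperplanes.*

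The *margin complexity* of a sign matrix $M$ is $\min\{\gamma_2(A):M_{jx}A_{jx}\ge1\text{ for all }j,x\}$. It is within a constant factor of the reciprocal of the discrepancy of $M$ [23]. The discrepancy bound of [18] therefore takes the following form.

**Lemma C.2 (Sign rank versus margin, [18, 23]).** *There is $c>0$ such that, for infinitely many $N$, some sign matrix with at most $N$ rows and columns has margin complexity at least $N^c$ and has the form $M_{jx}=\operatorname{sign}\langle a_j,p_x\rangle$, with $a_j,p_x\in\mathbb R^3$ and all inner products nonzero.*

**Lemma C.3 (Approximate norm of disjointness, [25, 27]).** *The matrix $W_{Sx}=\mathbf 1\{S\cap x=\emptyset\}$, indexed by subsets of $[d]$, satisfies $\gamma_2(W,1/4)\ge2^{\Omega(\sqrt d)}$.*
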